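# ON THE MONOTONE CONVERGENCE OF NEWTON'S METHOD FOR A CLASS OF NONSYMMETRIC ALGEBRAIC RICCATI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $\mathcal R(X)=XCX-XD-AX+B=0$, where $B$ and $C$ are positive and $I\otimes A+D^T\otimes I$ is an M-matrix. Guo and Laub proved that if $\mathcal R(X)\le 0$ for some positive $X$, then the Newton iterates starting from zero increase strictly to the minimal positive solution, at which the negative Jacobian is an M-matrix, possibly singular. We give a short proof from the definitions. At an iterate with positive residual, one bound on a geometric series shows that the Newton correction exists, is positive, and does not overshoot $X$. No characterization of M-matrices, Perron–Frobenius theory, or prior construction of the solution is needed. Under the same assumptions, the bound also gives the convergence of the fixed-point iterations of Guo and Laub.

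**Key words.** nonsymmetric algebraic Riccati equations, Newton's method, minimal positive solution, monotone convergence, Neumann series

**AMS subject classifications.** 15A24, 65F10, 65H10

## 1. Introduction

The discretization of certain models of particle transport [9] leads to algebraic Riccati equations

$$\mathcal R(X)=XCX-XD-AX+B=0. \tag{1.1}$$

Here $A\in\mathbb R^{m\times m}$, $D\in\mathbb R^{n\times n}$, and $B,C^T,X\in\mathbb R^{m\times n}$. Inequalities between matrices are understood entrywise, so $X>0$ means that every entry of $X$ is positive. The solution wanted in applications is the smallest positive one.

Some terminology is needed. A *Z-matrix* is a real square matrix with no positive entry off the diagonal. Let $\rho$ denote the spectral radius. A matrix that can be written as $sI-T$ with $T\ge0$ is an *M-matrix* when $\rho(T)<s$, and a *singular M-matrix* when $\rho(T)=s$. For $Y\in\mathbb R^{m\times n}$, put

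$$M_Y=I\otimes(A-YC)+(D-CY)^T\otimes I.$$

Guo and Laub [7] studied (1.1) under the conditions

$$B>0,\qquad C>0,\qquad M_0=I\otimes A+D^T\otimes I\ \text{ is an M-matrix}. \tag{1.2}$$

Their main result [7, Theorem 2.1] assumes in addition that $\mathcal R(X)\le0$ for some $X>0$. It states that the Newton sequence $\{X_k\}$ with $X_0=0$ is well defined and increases strictly to a solution $S$, that $S$ lies below every such $X$, and that $M_S$ is an M-matrix or a singular M-matrix.

The difficulty is to show that each $M_{X_k}$ has a nonnegative inverse, although $M_S$ may be singular. Earlier work deals with it in two ways.

The first way is to carry the M-matrix property through the induction. In [7], the three assertions "$X_k<X_{k+1}$", "$X_k<X$", and "$M_{X_k}$ is an M-matrix" are proved together. The inductive step takes four computations with Sylvester operators, involves three consecutive iterates, and uses two characterizations of M-matrices. The positivity assumptions were later relaxed in [4] and [6].

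The second way is to construct $S$ beforehand by another iteration. Poloni [11] does this for general quadratic vector equations. His induction for Newton's method is short, but it rests on two earlier steps. The M-matrix property at $S$ is deduced from the exact convergence rate of a fixed-point iteration, and nonsingularity below $S$ is deduced from the monotonicity of the Perron root. Esparza, Kiefer, and Luttenberger [2], extending work of Etessami and Yannakakis [3], treat polynomial systems with nonnegative coefficients. They write the Newton correction as a Neumann series and bound it by means of the least fixed point [2, Proposition 4.2]. They then prove separately that the series of matrices converges [2, Proposition 4.3].

We borrow the Neumann series from [2], [3], and organize the proof around the *strict positivity of the residual*. A Newton step with positive correction $H$ leaves the residual $HCH>0$. In turn, a nonnegative series of matrices that stays bounded when applied to a positive residual must itself converge. The estimate that bounds the next correction therefore also proves that it exists and is positive. No property of the Jacobian has to be passed from one step to the next, and nothing has to be known about $S$.

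Unless otherwise stated, we assume only that

$$B>0,\qquad C>0,\qquad M_0\ \text{ is a Z-matrix}. \tag{1.3}$$

These conditions are contained in (1.2).

## 2. Newton's method

By stacking columns, we let $mn\times mn$ matrices act on $\mathbb R^{m\times n}$. With this convention $M_Y(H)=(A-YC)H+H(D-CY)$, and multiplying out gives

$$\mathcal R(Y+H)=\mathcal R(Y)-M_Y(H)+HCH. \tag{2.1}$$

Thus $-M_Y$ is the derivative of $\mathcal R$ at $Y$, and Newton's method reads

$$X_{k+1}=X_k+M_{X_k}^{-1}\big(\mathcal R(X_k)\big),\qquad k=0,1,\ldots. \tag{2.2}$$

The following statement includes all of [7, Theorem 2.1].

**THEOREM 2.1.** *Assume* (1.3), *and suppose that $\mathcal R(X)\le0$ for some $X\ge0$. Then the iteration* (2.2) *with $X_0=0$ is well defined, satisfies $X_0<X_1<\cdots$, and converges to a positive solution $S$ of* (1.1). *Every $X\ge0$ with $\mathcal R(X)\le0$ satisfies $S\le X$, so $S$ is the minimal positive solution. Each $M_{X_k}$ is an M-matrix, and $M_S$ is an M-matrix or a singular M-matrix.*

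*Proof.* Dividing $A,B,C,D$ by a common positive number affects neither the iterates nor the assertions, so we may assume that $M_0\le I$. Then $T_Y=I-M_Y\ge I-M_0\ge0$ for all $Y\ge0$.

Fix any $X\ge0$ with $\mathcal R(X)\le0$, and consider a matrix $Y$ such that

$$0\le Y\le X,\qquad \mathcal R(Y)>0. \tag{2.3}$$

Write $E=X-Y$ and $T=T_Y$. Since $\mathcal R(Y+E)\le0\le ECE$, the identity (2.1) gives $E\ge\mathcal R(Y)+T(E)$. Substituting this inequality into itself $j$ times and dropping the term $T^{j+1}(E)\ge0$, we get

$$(I+T+\cdots+T^j)\big(\mathcal R(Y)\big)\le E,\qquad j=0,1,\ldots. \tag{2.4}$$

As $\mathcal R(Y)>0$, no entry of $I+T+\cdots+T^j$ exceeds the largest entry of $E$ divided by the smallest entry of $\mathcal R(Y)$. The nonnegative series $\sum_{j\ge0}T^j$ therefore converges. Hence $\rho(T)<1$, and the sum is $(I-T)^{-1}=M_Y^{-1}$. By (2.4) and (2.1), the Newton correction $H=\sum_{j\ge0}T^j(\mathcal R(Y))$ satisfies

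$$0<\mathcal R(Y)\le H\le X-Y,\qquad \mathcal R(Y+H)=HCH>0. \tag{2.5}$$

So $Y+H$ again satisfies (2.3).

Since $\mathcal R(0)=B>0$, we can start from $Y=0$. The Newton sequence is thus well defined and increases strictly to a limit $S$ with $0<S\le X$. The sequence does not depend on $X$, so this bound holds for every choice of $X$. Finally, let $k\to\infty$ in

$$0<\mathcal R(X_k)\le X_{k+1}-X_k,\qquad \rho(T_{X_k})<1.$$

By continuity, $\mathcal R(S)=0$ and $\rho(T_S)\le1$, and the latter is the assertion about $M_S=I-T_S$. □

*Remark 2.1.* The proof uses only the convergence of bounded monotone sequences, the formula for a geometric series, and the continuity of eigenvalues. The hypothesis in (1.2) that $M_0$ is an M-matrix comes out as the case $k=0$ of the conclusion. This is why the first step needs no separate treatment.

*Remark 2.2.* The individual ingredients are known. The passage from (2.4) to $\rho(T)<1$ is the classical argument for productive Leontief matrices; see [1] for that theory. The formula $\mathcal R(Y+H)=HCH$ is equivalent to [7, (2.9)], and the limit in the spectral radius is taken as in [7]. A positive residual occurs in the proof of [7, Proposition 4.1], where it gives the sign of a correction, while invertibility comes from $M_S$ and the Perron–Frobenius theorem. One-step lemmas that preserve a *nonnegative* residual are used for Newton-like methods, with the M-matrix property as a further hypothesis (see [8, Lemma 3.3] and compare [5]).

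The strict inequality in (2.3) is what makes such a hypothesis unnecessary. It cannot simply be weakened: in the scalar case $A=B=C=D=1$, the choice $Y=X=1$ gives $\mathcal R(Y)=0$ and $M_Y=0$.

The papers [4], [6], and [11] allow zero entries in $B$ and $C$. The same series handles this situation if $C\neq0$ and $X>0$. One only has to retain the term $ECE$ that was discarded above.

**PROPOSITION 2.2.** *In place of* (1.3), *assume that $B\ge0$, $C\ge0$, $C\ne0$, and $M_0$ is a Z-matrix. Suppose that $\mathcal R(X)\le0$ for some $X>0$. Then the iteration* (2.2) *with $X_0=0$ is well defined, satisfies $X_0\le X_1\le\cdots$, and converges to the minimal nonnegative solution $S$ of* (1.1). *The matrix $M_S$ is an M-matrix or a singular M-matrix.*

*Proof.* Keep the scaling and notation of the preceding proof, but replace (2.3) by the conditions $0\le Y<X$ and $\mathcal R(Y)\ge0$, which hold for $Y=0$. Since $E>0$ and $C$ has a positive entry, $ECE>0$. Thus $W=\mathcal R(Y)+ECE>0$, and (2.1) gives $E\ge W+T(E)$. So (2.4) holds with $W$ in place of $\mathcal R(Y)$. As before, the series converges to $M_Y^{-1}\ge I$, and

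$$E\ge M_Y^{-1}(W)\ge H+ECE>H\ge\mathcal R(Y)\ge0.$$

Since also $\mathcal R(Y+H)=HCH\ge0$, the new conditions are preserved. The passage to the limit is unchanged.

If $Z$ is a nonnegative solution and $X_k\le Z$, then (2.1) gives $M_{X_k}(Z-X_k)\ge\mathcal R(X_k)$. Applying $M_{X_k}^{-1}\ge0$ yields $X_{k+1}\le Z$. Hence $S\le Z$. □

## 3. Fixed-point iterations

We return to the conditions (1.3). Let $A=A_1-A_2$ and $D=D_1-D_2$, where $A_1,D_1$ are Z-matrices and $A_2,D_2\ge0$. The other methods considered in [7] are the iterations

$$A_1X_{k+1}+X_{k+1}D_1=X_kCX_k+X_kD_2+A_2X_k+B. \tag{3.1}$$

Both (2.2) and (3.1) have the form

$$N_k(X_{k+1}-X_k)=\mathcal R(X_k), \tag{3.2}$$

with $N_k=M_{X_k}$ and $N_k=N=I\otimes A_1+D_1^T\otimes I$, respectively. Treating monotone iterations in such a common form goes back at least to Ortega and Rheinboldt [10]. Here it amounts to replacing the series in (2.4) by a smaller one.

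**THEOREM 3.1.** *Let the hypotheses of Theorem* 2.1 *hold, and fix $s>0$ with $M_0\le sI$. Start* (3.2) *from $X_0=0$, and at each step choose any $N_k$ with $M_{X_k}\le N_k\le sI$. Then every $N_k$ is invertible, $X_0<X_1<\cdots$, and $X_k\to S$.*

*Proof.* Scale so that $s=1$, and take $X=S$. Suppose that $Y=X_k$ satisfies (2.3), as it does for $k=0$. The matrix $U=I-N_k$ satisfies $0\le U\le T_Y$, so $\sum_{j\ge0}U^j$ converges to $N_k^{-1}$, and $I\le N_k^{-1}\le M_Y^{-1}$. For $H=N_k^{-1}(\mathcal R(Y))$, we obtain from (2.5) and (2.1)

$$0<\mathcal R(Y)\le H\le S-Y,\qquad \mathcal R(Y+H)=(N_k-M_Y)(H)+HCH>0.$$

Thus (2.3) is preserved. As in Theorem 2.1, the sequence increases strictly to a positive solution not exceeding $S$. By minimality, this solution is $S$. □

*Remark 3.1.* For large $s$ and all $Y\ge0$, we have $M_Y\le M_0\le N\le sI$. Theorem 3.1 therefore allows steps of (3.1) and Newton steps to be taken in any order. In particular, it contains Theorem 3.1 and Proposition 4.1 of [7].

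## 4. Conclusions

For equations satisfying (1.3) and admitting a nonnegative $X$ with $\mathcal R(X)\le0$, we have derived the convergence theorem of Guo and Laub from the expansion (2.1) and the single estimate (2.4). Because the residual stays positive, this estimate gives the existence, monotonicity, and boundedness of the Newton iterates together. It does the same for the fixed-point iterations (3.1) and for combinations of the two methods. Rates of convergence, which are the subject of separate results in [7], have not been considered here.
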